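# The Worst-Case Stability Threshold of Cold-Started Fast Gradient MPC for Stable Plants

Claude

*Autonomous unpublished manuscript*

Abstract— **Embedded model predictive control (MPC) often runs the fast gradient method for a fixed number of iterations. We ask from which number on this cannot destabilize a plant that is stable without control. We treat linear quadratic MPC with input constraints and Lyapunov terminal cost, solved with constant momentum from a zero cold start. Over all stable plants, for horizon $N\ge2$ and Hessian condition number at most $\kappa\ge2$, the threshold has order $\sqrt\kappa\ln(\kappa N)$, up to an additive constant. Every count of at least $\sqrt\kappa\ln(4\kappa N^2)$ gives global exponential stability. The matching lower bound comes from lightly damped plants whose dimension is proportional to $N$. For local stability we also find the leading constant as $\kappa\to\infty$, provided $\ln N/\ln\kappa$ tends to zero or infinity.**

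## I. Introduction

The subject of this paper is the closed loop formed by a stable linear plant and an input-constrained MPC controller whose optimization is stopped after a fixed number of iterations. Fixing this number fixes the run-time, but it also changes the control law, so the stability theory of exact MPC no longer applies.

Richter, Jones and Morari [1], [2] showed how to compute in advance a number of fast gradient iterations that suffices for a prescribed accuracy. Their cold-start bound grows like $\sqrt\kappa\ln N$, where $N$ is the horizon and $\kappa$ the condition number of the Hessian. They observed that the warm-start effort need not grow with $N$. The method has since been implemented at megahertz rates [3], and the Toeplitz structure of the Hessian has been used to bound $\kappa$ independently of $N$ [4].

Stability under early termination is best understood for warm starts. Any solver that does not increase the cost of the shifted previous plan is stabilizing [5], and one proximal gradient step per sample can be enough [6]. Explicit stabilizing iteration counts are given in [7] for a dual method, and in [8], [9] for warm-started primal methods. The closest of these is [8], which covers the fast gradient method and allows unstable plants. Its bound is a sufficient condition for local stability and depends on the plant through the decay rate of the value function. We know of no earlier bound that depends on $N$ and $\kappa$ alone, and of no matching lower bound.

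The factor $\ln N$ in [1] comes from the diameter of the set of all input sequences, whereas only the first input is applied. One may therefore suspect that it is irrelevant in closed loop, especially if the controller is only asked to keep a stable plant stable. We show that it is relevant. For constant momentum, the number of iterations from which on every stable plant remains stable has order $\sqrt\kappa\ln(\kappa N)$. For large $\kappa$ and $\ln N\gg\ln\kappa$, a single-input plant can still be destabilized by $(1-o(1))\sqrt\kappa\ln N$ iterations, and this constant is exact for local stability. Even at $\kappa=1.01$ the threshold tends to infinity with $N$. These are worst case statements: the plants constructed depend on $N$, $\kappa$ and the iteration count.

## II. MPC Problem Formulation

Consider the plant $x_{k+1}=Ax_k+Bu_k$ with $A$ Schur stable and $u_k\in\mathbb U$, where $\mathbb U\subset\mathbb R^m$ is a polytope with the origin in its interior. Let $Q\ge0$, $R>0$ and $A^\top PA+Q=P$. For $U=(u_0,\dots,u_{N-1})$ and $x_0=x$, the cost is

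$$J(U;x)=\tfrac12x_N^\top Px_N+\tfrac12\sum_{k=0}^{N-1}\left(x_k^\top Qx_k+u_k^\top Ru_k\right)=\tfrac12U^\top TU+x^\top\mathscr LU+\tfrac12x^\top Px .$$

Its minimizer over $\mathbb U^N$ is $U^*(x)$ and its minimum is $J^*(x)$. Let $E_j$ embed $\mathbb R^m$ as block $j$ of $\mathbb R^{Nm}$. The Lyapunov equation gives

$$E_i^\top TE_j=\delta_{ij}R+B^\top PA^{i-j}B\quad(i\ge j),\qquad E_i^\top\mathscr L^\top=B^\top PA^{i+1},\tag{1}$$

so $T$ is block Toeplitz. For the shift $SU=(u_1,\dots,u_{N-1},0)$ it also gives

$$J(SU;Ax+Bu_0)=J(U;x)-\tfrac12x^\top Qx-\tfrac12u_0^\top Ru_0.\tag{2}$$

Put $L=\lambda_{\max}(T)$ and $\mu=\lambda_{\min}(T)$. We write $\mathcal P(N,\kappa)$ for the class of all such problems, of any dimensions, with horizon $N$ and $L/\mu\le\kappa$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\kappa_0$ is a sufficiently large absolute constant. The vector of ones is $\mathbf 1$.

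## III. Cold-Started Fast Gradient Method

### A. Algorithm and Convergence

Let $\mathcal G(Y)$ be the projection of $Y-\nabla J(Y;x)/L$ onto $\mathbb U^N$, and set

$$q=1-\sqrt{\mu/L},\qquad \beta=\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}.$$

At every sample the controller computes

$$U_{-1}=U_0=\mathcal G(0),\qquad U_{i+1}=\mathcal G\big(U_i+\beta(U_i-U_{i-1})\big),\quad 0\le i<\ell,\tag{3}$$

and applies $E_0^\top U_\ell$. This is Algorithm 1 of [1] with the initial iterate of [1, Lemma 5] and the choice $\alpha_0=\sqrt{\mu/L}$, which gives the constant momentum used in [3].

We need three standard inequalities [10, §2.2]. Suppressing $x$, for every $Y$ and every feasible $V$,

$$J(V)-J^*\ge\tfrac\mu2\|V-U^*\|^2,\tag{4}$$

$$J(\mathcal G(Y))+\tfrac L2\|\mathcal G(Y)-V\|^2\le J(V)+\tfrac L2\|Y-V\|^2,\tag{5}$$

$$J(U_\ell)-J^*\le q^\ell\left[J(U_0)-J^*+\tfrac\mu2\|U_0-U^*\|^2\right]\le\tfrac L2q^\ell\|U^*\|^2.\tag{6}$$

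The last step is (5) with $Y=0$ and $V=U^*$.

Scaling the cost does not change (3), so we normalize $L=1$ and put $\tau=\ell\sqrt\mu$. For $x$ near the origin no projection is active. There the controller is linear, with $U_\ell=-p_\ell(T)\mathscr L^\top x$ and

$$p_{-1}=p_0=1,\qquad p_{i+1}(\lambda)=1+(1-\lambda)\big[(1+\beta)p_i(\lambda)-\beta p_{i-1}(\lambda)\big].\tag{7}$$

The error is $U^*-U_\ell=r_\ell(T)U^*$, where $r_\ell(\lambda)=1-\lambda p_\ell(\lambda)$.

*Lemma 1:* For $\lambda=\mu+(1-\mu)\sin^2\theta$ with $0\le\theta\le\pi/2$,

$$r_\ell(\lambda)=(1-\mu)\,q^\ell\cos^{\ell+2}\theta\,\big(\cos\ell\theta+\sqrt\mu\cot\theta\sin\ell\theta\big),\tag{8}$$

where the value at $\theta=0$ is the limit. In particular $r_\ell(1)=0$, $r_\ell(\mu)\ge0$ and $|r_\ell(\lambda)|\le(1+\tau)e^{-\tau}\cos^\ell\theta$.

*Proof:* By (7), $r_{i+1}=2q\cos^2\theta\,r_i-q^2\cos^2\theta\,r_{i-1}$. The characteristic roots are $q\cos\theta\,e^{\pm\mathrm i\theta}$, and (8) has the correct initial values $r_{-1}=r_0=1-\lambda$. The bound uses $|\cot\theta\sin\ell\theta|\le\ell$. ■

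### B. Stability Thresholds

*Definition 1:* The threshold $\ell_{\rm loc}(N,\kappa)$ is the smallest integer $\ell_0\ge0$ such that (3) makes the origin locally asymptotically stable for every $\ell\ge\ell_0$ and every problem in $\mathcal P(N,\kappa)$. The threshold $\ell_{\rm glob}(N,\kappa)$ is defined in the same way with global exponential stability.

*Remark 1:* Stability is not monotone in $\ell$, because $\ell=0$ is always stabilizing. In that case $u$ is the projection of $-B^\top PAx$ onto $\mathbb U$, so $u^\top B^\top PAx\le-\|u\|^2$. Since $R+B^\top PB\le I$, the function $x^\top Px$ decreases by at least $u^\top Ru$ per step. Hence $\sum_k u_k^\top Ru_k\le x_0^\top Px_0$, and $\sum_k\|x_k\|^2$ is bounded by a multiple of $\|x_0\|^2$.

*Remark 2:* The same bounds hold for every $\ell$ under warm-starting, where $U_{-1}=U_0$ is the shifted previous plan, or zero at the first sample. Indeed, (5) shows that $J(U_i)+\frac L2\|U_i-U_{i-1}\|^2$ does not increase. Thus $J(U_\ell)\le J(U_0)$, and (2) can be summed. This is the argument of [5].

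## IV. Upper Bounds on the Threshold

The usual Lyapunov argument compares the optimization error with the stage cost, which can be arbitrarily small within $\mathcal P(N,\kappa)$. We use a different source of decrease. Every revision of the plan lowers the cost, and every plan is built from the last $N$ revisions.

*Proposition 1:* Let $\mathbb U$ be any closed convex set containing the origin. Suppose a solver returns $\hat U(x)\in\mathbb U^N$ with

$$J(\hat U(x);x)-J^*(x)\le\tfrac\mu2\eta^2\|U^*(x)\|^2\quad\text{for all }x,$$

where $0\le\eta<1/(2N)$. Then $u=E_0^\top\hat U(x)$ is globally exponentially stabilizing.

*Proof:* Along a trajectory put

$$Z_k=U^*(x_k),\qquad V_k=\hat U(x_k)-Z_k,\qquad D_k=Z_{k+1}-S\hat U(x_k),$$

and let $\varrho=(x_0^\top Px_0/\mu)^{1/2}$. Inequality (4) gives $\|V_k\|\le\eta\|Z_k\|$. With $V=0$ it gives $\|Z_0\|\le\varrho$ and $J^*(x_0)\le\mu\varrho^2/2$. By (4) and (2),

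$$J^*(x_{k+1})+\tfrac\mu2\|D_k\|^2\le J(S\hat U(x_k);x_{k+1})\le J^*(x_k)+\tfrac\mu2\eta^2\|Z_k\|^2 .$$

Let $\|\cdot\|_*$ denote the Euclidean norm of a sequence over $0\le k\le\bar k$. Summation yields $\|D\|_*\le\varrho+\eta\|Z\|_*$. Now $Z_{k+1}=SZ_k+SV_k+D_k$, with $\|S\|\le1$ and $S^N=0$. Therefore

$$\|Z\|_*\le\sqrt N\varrho+N(\|V\|_*+\|D\|_*)\le2N\varrho+2N\eta\|Z\|_* ,$$

so $\|Z\|_*\le2N\varrho/(1-2N\eta)$ for every $\bar k$.

Since $\|u_k\|\le(1+\eta)\|Z_k\|$ and $A$ is stable, the function $x_0\mapsto\sum_k\|x_k\|^2$ lies between $\|x_0\|^2$ and a multiple of $\|x_0\|^2$. It decreases by $\|x_0\|^2$ in one step, which proves exponential stability. ■

*Proposition 2:* With $\Omega=\ln(\kappa^{1/4}N)$,

$$\ell_{\rm glob}\le\left\lceil\sqrt\kappa\,\ln(4\kappa N^2)\right\rceil,\qquad \ell_{\rm loc}\le\left\lceil\sqrt\kappa\,\big(\Omega+\ln(1+\Omega)+3\big)\right\rceil .$$

*Proof:* By (6) we may take $\eta^2=q^\ell/\mu<\kappa e^{-\ell/\sqrt\kappa}$ in Proposition 1. This gives the first bound.

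For the second bound it suffices to treat the linear controller, that is, $\mathbb U=\mathbb R^m$. We may then take $\eta^2=\max_{\mu\le\lambda\le1}\lambda r_\ell(\lambda)^2/\mu$. We have $\sin^2\theta\cos^{2\ell}\theta\le1/\ell$, and $1/(\mu\ell)\le\sqrt\kappa$ for $\tau\ge1$. Lemma 1 thus gives

$$\eta\le(1+\tau)e^{-\tau}\sqrt{1+1/(\mu\ell)}\le2\kappa^{1/4}(1+\tau)e^{-\tau}.\tag{9}$$

For $\tau\ge\Omega+\ln(1+\Omega)+3$ it follows that $2N\eta\le16e^{-3}<1$. ■

## V. Lower Bounds on the Threshold

In this section $N\ge2$, $\kappa>1$ and $\mu=1/\kappa$, so that $\tau=\ell/\sqrt\kappa$. We say that $\ell$ *destabilizes* a problem if the linear closed loop near the origin has an eigenvalue of modulus greater than one. For a problem in $\mathcal P(N,\kappa)$ this implies $\ell_{\rm loc}(N,\kappa)>\ell$.

### A. From Hessians to Plants

We choose the Hessian first and the plant afterwards. Let $T$ be any symmetric block Toeplitz matrix with extreme eigenvalues $\mu$ and $1$. Call a matrix $W$ *lossless* for $T$ if $W^\top TW=T$ and $WE_j=E_{j-1}$ for $1\le j<N$.

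*Lemma 2:* Suppose $W$ is lossless for $T$ and

$$M=S+WE_0E_0^\top r_\ell(T)$$

has an eigenvalue of modulus greater than one. Then $\ell$ destabilizes a problem in $\mathcal P(N,\kappa)$ with $m$ inputs, $Nm$ states and $Q>0$.

*Proof:* For $0<\rho<1$ take

$$A=\rho W,\qquad B=WE_0,\qquad Q=(1-\rho^2)T,\qquad R=(1-\rho)I .$$

Then $A$ is stable and $P=T$. Since $E_0=W^jE_j$, we have $B^\top PA^jB=\rho^jE_j^\top TE_0$ and $B^\top PA^{j+1}=\rho^{j+1}E_j^\top T$. By (1), the Hessian is $(1-\rho)I$ plus the matrix with blocks $\rho^{|i-j|}E_i^\top TE_j$.

The latter matrix has its spectrum in $[\mu,1]$, by the Schur product theorem applied to $T-\mu I$ and $I-T$. The problem therefore lies in $\mathcal P(N,\kappa)$. As $\rho\to1$, its Hessian and its matrix $\mathscr L^\top$ both tend to $T$, and the parameters of (3) converge. Its closed-loop matrix thus tends to $W-WE_0E_0^\top p_\ell(T)T=M$. ■

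For a single input, with unit vectors $e_j=E_j$, the hypothesis follows from either of two sign tests. The two extensions in the proof are the ones familiar from paraorthogonal polynomials [11].

*Lemma 3:* Let $m=1$, $T=(t_{|i-j|})$, $w=p_\ell(T)e_0$ and $d_j=t_0/2+t_1+\dots+t_j$. If $\mathbf 1^\top w<0$ or $d^\top w>1$, then the hypothesis of Lemma 2 holds for some $W$.

*Proof:* It suffices to obtain $\det(I-M)<0$. The map $e_j\mapsto e_{j-1}$ is an isometry between two hyperplanes in the inner product defined by $T$. It has two isometric extensions $W$, with opposite determinants. Each has the cyclic vector $e_{N-1}$ and hence simple eigenvalues. So $1$ is an eigenvalue exactly when $\det(-W)=-1$, which happens for exactly one extension.

Suppose first that $Wy=y\ne0$. Then $e_j^\top Ty=e_0^\top Ty$ for all $j$, so $y$ is a multiple of $T^{-1}\mathbf 1$. Also $(I-S)y=y_0We_0$, so $y_0\ne0$. Thus $e_0^\top T^{-1}\mathbf 1$ vanishes for no positive definite Toeplitz matrix, and it is positive by continuity from $T=I$. The rank-one determinant formula gives

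$$\det(I-M)=1-\frac{e_0^\top r_\ell(T)y}{y_0}=\frac{\mathbf 1^\top w}{e_0^\top T^{-1}\mathbf 1}.$$

For the other extension, $\det(I-W)>0$. Since $W$ is an isometry, $y^\top T(I-W)^{-1}y=\frac12y^\top Ty$ for all real $y$, and $e_0^\top TW^ke_0=t_k$ for $k<N$. Hence

$$e_j^\top T(I-W)^{-1}We_0=e_0^\top TW^{j+1}(I-W)^{-1}e_0=\tfrac12t_0-\sum_{k=0}^jt_k=-d_j .$$

As $M=W-We_0w^\top T$, we obtain $\det(I-M)=\det(I-W)\,(1-d^\top w)$. ■

### B. Dependence on the Condition Number

*Proposition 3:* Let $\kappa\ge\kappa_0$. Every $\ell$ with

$$2\le\tau\le\tfrac14\ln\kappa-\tfrac12\ln\ln\kappa-C$$

destabilizes a two-input problem in $\mathcal P(N,\kappa)$.

*Proof:* Choose an integer multiple $\theta$ of $\pi/\ell$ in $[\ell^{-1/2},2\ell^{-1/2}]$ and put

$$\lambda=\mu+(1-\mu)\sin^2\theta,\quad\lambda'=1+\mu-\lambda,\quad\gamma=\sqrt{\lambda\lambda'-\mu},\quad K=\sqrt{\lambda\lambda'/\mu}\ge1 .$$

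Then $K\ge c\sqrt{\kappa/\ell}\ge c\kappa^{1/4}(\ln\kappa)^{-1/2}$, and (8) gives $|r_\ell(\lambda)|\ge ce^{-\tau}$. If the constant in the statement is large enough, we therefore have

$$K|r_\ell(\lambda)|>5,\qquad0\le r_\ell(\mu)\le3e^{-2}<\tfrac12.\tag{10}$$

Let $f_j,g_j$ be the unit vectors of the two inputs at time $j$. Let $T$ have diagonal entries $\lambda'$ at every $f_j$ and $\lambda$ at every $g_j$. Its only other nonzero entries are $-\gamma$, between $f_0$ and $g_{N-1}$. This matrix is block Toeplitz. Its coupled $2\times2$ part has eigenvalues $\mu$ and $1$, which are the extreme ones. Comparing inner products shows that

$$Wf_0=K^{-1}f_{N-1}-\frac\gamma\lambda g_{N-2},\qquad Wg_0=K\Big(g_{N-1}+\frac\gamma{\lambda'}f_0\Big)$$

defines a lossless $W$.

For $z\ne0$ and $0\ne\xi\in\mathbb C^2$, the vector $y=(zI-S)^{-1}WE_0\xi$ satisfies $My=zy$ if $\xi=E_0^\top r_\ell(T)y$. On the coupled part $r_\ell(T)=r_\ell(\mu)(I-T)/(1-\mu)$, so this condition reads

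$$\xi_1=\alpha z^{-N}\xi_1+\frac{K\gamma\, r_\ell(\mu)}{(1-\mu)\lambda'}z^{-1}\xi_2,\qquad \xi_2=r_\ell(\lambda)\Big(Kz^{-N}\xi_2-\frac\gamma\lambda z^{1-N}\xi_1\Big),$$

where $\alpha=r_\ell(\mu)(\lambda-\mu)/((1-\mu)K)\in[0,\frac12]$. It has a nonzero solution if $Z=z^N$ solves

$$Z^2-\big[\alpha+Kr_\ell(\lambda)\big(1-\alpha'r_\ell(\mu)\big)\big]Z+\alpha Kr_\ell(\lambda)=0,$$

where $\alpha'=\gamma^2/((1-\mu)\lambda\lambda')\in[0,1]$. By (10), the sum of the two roots has modulus greater than $2$. One root thus lies outside the unit circle, and Lemma 2 applies. ■

### C. Dependence on the Horizon

We will place a Hankel matrix in the corners of $T$. Let

$$\tfrac12\ge\gamma_0>\sigma_0>\gamma_1>\dots>\gamma_n>\sigma_n>0,$$

where these $2n+2$ nodes are at least $\delta$ apart. Define weights and a functional $\Lambda$ by

$$\Phi(t)=\prod_{j=0}^n\frac{1+t\sigma_j}{1-t\gamma_j}=\omega_*+\sum_{j=0}^n\frac{\omega_j}{1-t\gamma_j},\qquad\Lambda[\varphi]=\omega_*\varphi(0)+\sum_{j=0}^n\omega_j\varphi(\gamma_j).$$

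Then $\Lambda[(1-t\gamma)^{-1}]=\Phi(t)$, $|\omega_*|\le1$, and

$$\omega_i=\frac{\prod_j(\gamma_i+\sigma_j)}{\gamma_i\prod_{j\ne i}(\gamma_i-\gamma_j)}\tag{11}$$

has sign $(-1)^i$. Put

$$\Theta=(n+1)\left(\frac{4e\gamma_0}{(2n+1)\delta}\right)^{2n+1}.$$

The existence of an infinite Hankel matrix with such interlacing spectral data is due to Gérard and Grellier [12]. The construction below follows the approach of [13], [14]. We need in addition to know where the matrix can be truncated, since this determines the horizon.

*Lemma 4:* For every integer $H\ge\Theta\ln(4n+4)$ there is an $H\times H$ matrix $\Gamma=(h_{i+j})$, with $h_k=0$ for $k\ge H$ and $\|\Gamma\|=\gamma_0$, such that every polynomial $\varphi$ satisfies

$$\left|\mathbf 1^\top\varphi(\Gamma)e_0-\Lambda[\varphi]\right|\le|\varphi|_1(4n+4)^{\deg\varphi+1}e^{-H/\Theta}.$$

Here $|\varphi|_1$ is the sum of the moduli of the coefficients of $\varphi$.

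*Proof:* *1) Construction.* Let $\Sigma=\operatorname{diag}(\gamma_j)$ and define $g_i>0$ by

$$g_i^2=\frac{\prod_j(\gamma_i^2-\sigma_j^2)}{\prod_{j\ne i}(\gamma_i^2-\gamma_j^2)} .$$

The right-hand side is positive by interlacing. Partial fractions show that $\Sigma^2-gg^\top$ has eigenvalues $\sigma_j^2$. Let $\Sigma_1$ be its positive square root, and put $\Delta=\Sigma-\Sigma_1$, $X=\Sigma_1\Sigma^{-1}$ and $v=\Sigma^{-1}g$. Then

$$X^\top X=I-vv^\top,\qquad X\Sigma=\Sigma X^\top .$$

Moreover $X=\Sigma^{1/2}Y\Sigma^{-1/2}$ with $Y=\Sigma^{-1/2}\Sigma_1\Sigma^{-1/2}>0$, so the eigenvalues of $X$ lie in $(0,1]$.

Suppose $\Delta y'=0$. Then $y=\Sigma y'$ satisfies $Xy=y$, hence $v^\top y=0$ and $X^\top y=y$. These two equations say that $g^\top y'=0$ and $\Delta y=0$. Thus $\ker\Delta$ is invariant under $\Sigma$ and orthogonal to $g$. A nonzero invariant subspace contains a coordinate vector, so $\ker\Delta=0$ and $X$ is stable.

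Consequently $O:y\mapsto(v^\top X^ky)_{k\ge0}$ is an isometry. The matrix $\Gamma_\infty=O\Sigma O^\top$ is Hankel, with entries $\tilde h_{i+j}$, where $\tilde h_k=v^\top\Sigma^{1/2}Y^k\Sigma^{1/2}v$.

*2) Identification of $\Lambda$.* We have $O^\top e_0=v$ and $\mathbf 1^\top O=g^\top\Delta^{-1}$. From $gg^\top=\Sigma\Delta+\Delta\Sigma_1$ we obtain

$$I-t\Sigma+tgg^\top\Delta^{-1}=I+t\Delta\Sigma_1\Delta^{-1}.$$

Taking determinants gives, for small $t$,

$$\sum_{k\ge0}t^k\,\mathbf 1^\top\Gamma_\infty^ke_0=1+tg^\top\Delta^{-1}(I-t\Sigma)^{-1}g=\Phi(t).$$

Hence $\mathbf 1^\top\varphi(\Gamma_\infty)e_0=\Lambda[\varphi]$ and $(O^\top\mathbf 1)_i=\omega_i/v_i$.

*3) Decay.* By (11),

$$\|O^\top\mathbf 1\|^2=\sum_i\prod_j\frac{\gamma_i+\sigma_j}{|\gamma_i-\sigma_j|}\prod_{j\ne i}\frac{\gamma_i+\gamma_j}{|\gamma_i-\gamma_j|}\le\sum_i\frac{(2\gamma_0/\delta)^{2n+1}}{(2i)!\,(2n+1-2i)!}\le\Theta .$$

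If $Xy=\xi y$ with $\|y\|=1$, then $(v^\top y)^2=1-\xi^2$, and so $(1+\xi)/(1-\xi)=(\mathbf 1^\top Oy)^2\le\Theta$. Thus $\tilde h_k$ is a nonnegative combination of powers $\xi^k$ with $0<\xi\le e^{-1/\Theta}$. Also $\sum_k\tilde h_k=\Phi'(0)\le(2n+2)\gamma_0$. It follows that

$$\sum_{k\ge H}\tilde h_k\le\epsilon\gamma_0,\qquad\epsilon:=(2n+2)e^{-H/\Theta}\le\tfrac12 .$$

*4) Truncation.* Deleting this tail changes $\Gamma_\infty$ by at most $\epsilon\gamma_0$, in both the induced $1$-norm and the spectral norm. Multiplying by a factor within $2\epsilon$ of one restores the spectral norm $\gamma_0$ and defines $\Gamma$. Both matrices have $1$-norm at most $2n+2$, and $\|\Gamma-\Gamma_\infty\|_1\le3(n+1)\epsilon$. Telescoping gives $\|\Gamma^k-\Gamma_\infty^k\|_1\le(4n+4)^{k+1}e^{-H/\Theta}$. ■

From now on let $a=(1+\mu)/2$, $b=(1-\mu)/2$ and

$$\psi(\gamma)=2-(a-\gamma)p_\ell(a-\gamma)-\gamma p_\ell(a+\gamma).$$

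*Lemma 5:* Let $\gamma_0=b$ and $0<\varepsilon\le1$. Suppose that $\Lambda[p_\ell(a+\gamma)]\le-\varepsilon$ or $\Lambda[\psi]\le-\varepsilon$. Then $\ell$ destabilizes a single-input problem in $\mathcal P(N,\kappa)$ whenever

$$N\ge C\,\Theta\,\big[(\ell+1)\ln(n+2)+\ln(1/\varepsilon)\big].\tag{12}$$

*Proof:* By (7), both polynomials have degree at most $\ell+1$ and coefficient norm at most $C^{\ell+1}$. With $H=\lfloor N/2\rfloor$, the error in Lemma 4 is therefore less than $\varepsilon$.

Define the Toeplitz matrices $T^\pm$ by $t_0=a$, $t_{N-1-k}=\pm h_k$ for $0\le k<H$, and $t_j=0$ otherwise. Let $f$ denote the first $H$ entries of a vector and $g$ its last $H$ entries in reverse order. Then $T^\pm$ maps $(f,g)$ to $(af\pm\Gamma g,\ ag\pm\Gamma f)$ and multiplies any remaining entry by $a$. Its extreme eigenvalues are $a-b=\mu$ and $a+b=1$.

The vector $w=p_\ell(T^\pm)e_0$ has $f=(w_s+w_a)/2$ and $g=(w_s-w_a)/2$, where $w_s=p_\ell(a\pm\Gamma)e_0$ and $w_a=p_\ell(a\mp\Gamma)e_0$. For $T^+$ this gives

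$$\mathbf 1^\top w=\mathbf 1^\top p_\ell(a+\Gamma)e_0 .$$

For $T^-$ we have $d^\top w=\frac a2\mathbf 1^\top w-\mathbf 1^\top\Gamma g$, and hence

$$2(1-d^\top w)=\mathbf 1^\top\psi(\Gamma)e_0 .$$

One of these two numbers is negative, so Lemmas 3 and 2 apply. ■

The weights of $\Lambda$ alternate in sign, and so does the residual (8) at multiples of $\pi/\ell$. We now choose the nodes so that these errors add up.

*Proposition 4:* Let $\kappa\ge\kappa_0$ and $\tau\ge\ln\kappa$. Then $\ell$ destabilizes a single-input problem in $\mathcal P(N,\kappa)$ whenever

$$\ln N\ge\Big(1+C\frac{\ln\ln\kappa}{\ln\kappa}\Big)\tau+C\ln\kappa .$$

*Proof:* Put $n=\lceil\tau/(2\ln\kappa)\rceil+2\ge3$, so that $\frac14\ln\kappa\le\tau/n\le2\ln\kappa$. Let $k$ be the odd integer in $[\tau,\tau+2)$ and let $\theta_j=(k+j)\pi/\ell$. Choose

$$\gamma_0=b,\qquad\gamma_j=b\cos2\theta_j\ \ (1\le j\le n),\qquad\sigma_j=b\cos2\theta_{j+1/2}\ \ (0\le j\le n).$$

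All these angles $\theta$ lie in $[\pi\sqrt\mu,3\pi\sqrt\mu]$. The nodes other than $\gamma_0$ therefore have distance between $c\mu$ and $C\mu$ from $b$, and consecutive gaps between $c\mu/\tau$ and $C\mu/\tau$. From (11) and the definition of $\Theta$,

$$\omega_0\le(C\kappa)^n,\qquad|\omega_1|\ge(c\kappa)^n(\ln\kappa)^{n-1},\qquad\Theta\le(C\kappa\ln\kappa)^{2n+1}.\tag{13}$$

Split $\psi$ into its value for an exact solver and an error:

$$\psi(\gamma)=\frac a{a+\gamma}+\psi_1(\gamma),\qquad\psi_1(\gamma)=r_\ell(a-\gamma)+\frac{\gamma\,r_\ell(a+\gamma)}{a+\gamma}.$$

The first part contributes

$$\Phi(-1/a)=\prod_j\frac{a-\sigma_j}{a+\gamma_j}\le(C/\kappa)^n$$

to $\Lambda[\psi]$. By Lemma 1, $|\psi_1(0)|$ and $|\psi_1(b)|$ are at most $(1+\tau)e^{-\tau}$.

For $j\ge1$, the points $a-\gamma_j$ and $a+\gamma_j$ correspond in (8) to the angles $\theta_j$ and $\pi/2-\theta_j$. Thus

$$r_\ell(a-\gamma_j)=(-1)^{k+j}(1-\mu)q^\ell\cos^{\ell+2}\theta_j,\qquad|r_\ell(a+\gamma_j)|\le\tfrac12|r_\ell(a-\gamma_j)| .$$

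Because $k$ is odd, every term $\omega_j\psi_1(\gamma_j)$ with $j\ge1$ is negative. Moreover $|\psi_1(\gamma_1)|\ge ce^{-\tau-C\tau\sqrt\mu}\ge c^ne^{-\tau}$.

Of these negative terms we keep only $j=1$. Using (13), $\kappa^{-n}\le e^{-\tau}\kappa^n$ and $1+\tau\le3n\ln\kappa$, we obtain

$$\Lambda[\psi]\le e^{-\tau}\kappa^n\big[C^n\ln\kappa-c^n(\ln\kappa)^{n-1}\big].$$

Since $n-2\ge n/3$, the bracket is at most $-1$ for $\kappa\ge\kappa_0$, uniformly in $n$. So Lemma 5 applies with $\varepsilon=\kappa^{-n}$.

The right-hand side of (12) is then at most $C\Theta\ell^2$. The claim follows from (13), $2n+1\le\tau/\ln\kappa+7$ and $\ln\ell\le\tau/\ln\kappa+C\ln\kappa$. ■

The other sign test shows that logarithmic growth persists for well-conditioned problems.

*Proposition 5:* For every $\kappa>1$,

$$\ell_{\rm loc}(N,\kappa)\ge c\,(1-1/\kappa)\ln N-C,$$

even if only single-input problems are admitted.

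*Proof:* Space the $2n+2$ nodes equally from $b$ to $b/2$, so that $\Theta\le C^{n+1}$. Put $\nu=b(n+1)$ and $F_i=\Lambda[p_i(a+\gamma)]$. With $\chi=\zeta(1+\beta-\beta\zeta)$, recursion (7) gives

$$\sum_{i\ge0}p_i(\lambda)\zeta^i=\frac{\beta(1-\zeta)+[1-(1-\lambda)\chi]^{-1}}{(1-\zeta)(1+\beta-\beta\zeta)} .$$

Setting $1-\lambda=b-\gamma$ and $t=\chi/(1-b\chi)$, we find

$$F(\zeta):=\sum_{i\ge0}F_i\zeta^i=\frac{\beta(1-\zeta)+\Phi(-t)/(1-b\chi)}{(1-\zeta)(1+\beta-\beta\zeta)} .$$

For $|\zeta|\le\frac14$ we have $|t|\le4|\zeta|$, so $F$ is analytic there and $|F(\zeta)|\le Ce^{12\nu|\zeta|}$. At $\zeta=\frac18$ we have $t>0$ and $0<\Phi(-t)\le1$. At $\zeta=-\frac18$ we have $t\le-\frac19$ and $\Phi(-t)\ge e^{\nu/18}$. Therefore

$$2\sum_{i\text{ odd}}F_i8^{-i}=F(\tfrac18)-F(-\tfrac18)\le C-ce^{\nu/18}.$$

By Cauchy's estimate on the circle of radius $1/4$, the terms with $i>5\nu$ have total modulus at most $C$. On the circle of radius $1/1000$, the same estimate bounds the terms with $i<\nu/200$ by $Ce^{\nu/25}$ in total.

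Once $\nu$ exceeds an absolute constant, some $\ell\in[\nu/200,5\nu]$ must therefore have $F_\ell\le-1$. Lemma 5 applies to this $\ell$ for all $N\ge C^{n+1}$. Taking the largest such $n$ proves the claim. Bounded values of $\nu$ are covered by the additive constant. ■

### D. The Worst Case Threshold

*Theorem 1:* For all $N\ge2$ and $\kappa\ge2$,

$$c\sqrt\kappa\,\ln(\kappa N)-C\le\ell_{\rm loc}(N,\kappa)\le\ell_{\rm glob}(N,\kappa)\le\left\lceil\sqrt\kappa\,\ln(4\kappa N^2)\right\rceil .$$

Moreover, as $\kappa\to\infty$,

$$\ell_{\rm loc}(N,\kappa)=\begin{cases}\big(\tfrac14+o(1)\big)\sqrt\kappa\,\ln\kappa&\text{if }\ln N/\ln\kappa\to0,\\[2pt]\big(1+o(1)\big)\sqrt\kappa\,\ln N&\text{if }\ln N/\ln\kappa\to\infty.\end{cases}$$

*Proof:* All upper bounds follow from Proposition 2. For $\kappa$ between $2$ and an absolute constant, the lower bound follows from Proposition 5.

For larger $\kappa$, Proposition 3 gives $\ell_{\rm loc}\ge\frac15\sqrt\kappa\ln\kappa$. This suffices unless $\ln N\ge C\ln\kappa$, in which case Proposition 4 gives $\ell_{\rm loc}\ge\frac12\sqrt\kappa\ln N$. The two asymptotic lower bounds follow by taking the largest $\ell$ allowed in Propositions 3 and 4, respectively. ■

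*Remark 3:* The exponent of $N$ in Proposition 1 is optimal. Given $\varepsilon>0$, fix a sufficiently large $\kappa$. For all large $N$, Proposition 4 and (9) then give an unstable loop with $\mathbb U=\mathbb R$ and $\eta\le N^{-1+\varepsilon}$.

*Remark 4:* The outer inequality in (6) also holds for the time-varying momentum of [1, Proposition 2], by [1, Theorem 1 and Lemma 4]. Hence so does the upper bound on $\ell_{\rm glob}$. The other threshold bounds are proved here for constant momentum only. The leading constant of $\ell_{\rm glob}$ remains open. In the long-horizon regime, Theorem 1 places it between $1$ and $2$.

## VI. Illustrative Example

The constants in Section V are not optimized, but instability already occurs in small problems. Take $N=2$, $\|u\|_\infty\le1$ and

$$A=\begin{pmatrix}0.95&-0.3&0\\0.3&0.95&0\\0&0&0\end{pmatrix},\quad B=\begin{pmatrix}1&0\\0&0\\0&1\end{pmatrix},\quad Q=\operatorname{diag}(75,75,1),\quad R=I .$$

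Then $P=\operatorname{diag}(10^4,10^4,1)$, and the Hessian has eigenvalues $2,2,501,19501$, so $\kappa=9750.5$. Near the origin the second input is zero, and the first is $-(k_1,k_2,0)x$. Formula (8) gives the following rounded values.

| Iterations | $(k_1,k_2)$ | Closed-loop spectral radius |
|---|---|---|
| $\ell=0$ | $(0.487,\,-0.154)$ | $0.83$ |
| $\ell=20$ | $(2.667,\,4.127)$ | $1.05$ |
| exact solution | $(1.824,\,2.472)$ | $0.06$ |

The initial projected gradient step alone is stabilizing, and exact MPC is nearly deadbeat, yet twenty iterations make the loop unstable. Proposition 2 guarantees local stability for all $\ell\ge729$ and global exponential stability for all $\ell\ge1181$.
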